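# Binary Classification with Karmic Metrics: Minimax Rates without a Margin Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Known fast rates for non-decomposable performance metrics assume a margin condition at the Bayes threshold, and at best they match the rates for accuracy. We determine the minimax rate when no margin condition is assumed. The result covers Lipschitz Karmic metrics, subject in one case to the usual monotonicity condition, and distributions on which chance can be beaten by a fixed amount. The rate is governed by one function, the *flatness modulus* of the level curves of the metric, which bounds the mass near the Bayes threshold for all such distributions. It follows that a metric is strictly easier to learn than accuracy if and only if it is strictly quasi-*convex*. Every other metric in the class has the rate of accuracy, $n^{-\beta/(2\beta+d)}$, for $\beta$-Hölder conditional probabilities in dimension $d$. The Matthews correlation coefficient has the rate $n^{-2\beta/(3\beta+d)}+n^{-1/2}$. No metric in the class is faster, and every intermediate exponent occurs. We obtain corresponding results for VC classes, regular designs and surrogate losses.

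## 1. Introduction

The quality of a binary classifier is often reported through a nonlinear function of its confusion matrix, such as the F-measure, the G-mean or the Matthews correlation coefficient (MCC). These metrics are not averages of per-example losses. A basic question is how the choice of metric changes the amount of data needed for learning.

The sharpest answers concern plug-in classifiers, which threshold an estimate of $\eta(x)=\mathbb P(Y=1\mid X=x)$. Yan et al. (2018) identified the *Karmic* property, which makes thresholding optimal, and proved fast rates for threshold-quasi-concave metrics. Chzhen (2019) found the minimax rate for the F-measure. Both works assume the margin condition $\mathbb P(0<|\eta(X)-\delta^*|\le t)\le Ct^\alpha$ at the unknown optimal threshold $\delta^*$. Without that condition, classification under accuracy is as hard as estimating $\eta$ (Yang, 1999), and one might expect a more complicated metric to be at least as hard.

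We show that the metric itself can supply the margin condition. Suppose that a third of the population has $\eta=1$, a third has $\eta=0$, and the rest is divided evenly between $\eta=\frac12+\epsilon$ and $\eta=\frac12-\epsilon$. To maximize accuracy, one must separate the last two groups. Separating them gives an MCC of $\frac23(1+\epsilon)$, whereas giving them a common label gives $1/\sqrt2$. For $\epsilon<0.06$, the Bayes classifier for MCC therefore avoids the difficult distinction.

We measure this effect by a modulus $\rho(\epsilon)$ that depends only on the metric. It is the half-length of the longest piece of a level curve that bends downward by at most $\epsilon$. Our main theorem states that, for $\beta$-Hölder $\eta$ and arbitrary feature distributions on $[0,1]^d$, the minimax excess utility has the exact order

$$\inf_{0<\epsilon\le1}\Big\{\epsilon\rho(\epsilon)+\frac{\epsilon^{-d/\beta}}{n\epsilon}\Big\}+\frac1{\sqrt n}.$$

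The metric need not be differentiable or quasi-concave, and the law of $\eta(X)$ need not be continuous. Table 1 gives examples. The quasi-concave metrics, on which the existing theory concentrates, are all among the hardest. MCC is among the easiest.

**Table 1.** Minimax rates without a margin assumption. *Notation:* $\pi=\mathbb P(Y=1)$, $q=\mathrm{TP}+\mathrm{FP}$, $z=\mathrm{TP}$, $\mathrm{TPR}=z/\pi$, $\mathrm{TNR}=\mathrm{TN}/(1-\pi)$.

| Metric | Definition | Order of $\rho(\epsilon)$ | Minimax rate |
|---|---|---|---|
| Accuracy | $1-\pi-q+2z$ | $1$ | $n^{-\beta/(2\beta+d)}$ |
| $F_b$ | $(1+b^2)z/(b^2\pi+q)$ | $1$ | $n^{-\beta/(2\beta+d)}$ |
| AM, G-mean, H-mean | arithmetic, geometric, harmonic mean of TPR and TNR | $1$ | $n^{-\beta/(2\beta+d)}$ |
| Q-mean | $1-\sqrt{((1-\mathrm{TPR})^2+(1-\mathrm{TNR})^2)/2}$ | $1$ | $n^{-\beta/(2\beta+d)}$ |
| MCC | $(z-\pi q)/\sqrt{\pi(1-\pi)q(1-q)}$ | $\epsilon$ | $n^{-2\beta/(3\beta+d)}+n^{-1/2}$ |
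| Fowlkes–Mallows | $z/\sqrt{\pi q}$ | $\epsilon$ | $n^{-2\beta/(3\beta+d)}+n^{-1/2}$ |
| $\mathcal G_p$, $p\ge2$ | Accuracy $+\,\lvert q-\pi\rvert^p/(2p)$ | $\epsilon^{1/(p-1)}$ | $n^{-p\beta/((2p-1)\beta+(p-1)d)}+n^{-1/2}$ |

Section 2 gives the setting and reviews earlier work. Section 3 derives the margin bound, and Section 4 turns it into guarantees for plug-in classifiers. Section 5 contains the minimax theorems, and Section 6 specializes them. The proofs are in the Appendix.

## 2. Problem Setup and Preliminaries

Let $(X,Y)\sim\mathbb P$ take values in $\mathcal X\times\{0,1\}$. A classifier is a measurable map $f:\mathcal X\to[0,1]$, giving the probability of predicting 1.

**Definition 2.1 (Confusion Coordinates).** Put $q(f)=\mathbb Ef(X)$, $z(f)=\mathbb E[\eta(X)f(X)]$ and $\mathbf C(f)=(\pi,q(f),z(f))$, so that
$$(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})=(z,\ q-z,\ \pi-z,\ 1-\pi-q+z).$$
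A triple is *feasible* if $(q+\pi-1)_+\le z\le\Lambda(q):=\min\{q,\pi\}$.

A metric is a bounded measurable function $\mathcal G$ of feasible triples. We write $\mathcal U(f)=\mathcal G(\mathbf C(f))$, $\mathcal U^*=\sup_f\mathcal U(f)$ and $\mathcal E(f)=\mathcal U^*-\mathcal U(f)$. The Karmic direction $(1,-1,-1,1)$ of Yan et al. (2018) increases $z$ while fixing $\pi$ and $q$.

**Assumption 1 (Karmic Metric).** There are a compact interval $\Pi\subset(0,1)$, levels $u_1<u_0$ and constants $K,C_B>0$ such that, for priors in a neighborhood of $\Pi$:

(a) $\max\{\mathcal G,u_1\}$ is $K$-Lipschitz in the $\ell_1$ norm;

(b) wherever $\mathcal G>u_1$, a feasible increase of $z$ by $s$ raises $\mathcal G$ by at least $C_Bs$;

(c) $\mathcal G(\pi,q,\pi q)<u_0<\mathcal G(\pi,\pi,\pi)$ for all $q$.

Part (c) places $u_0$ between chance and perfect prediction. We work within
$$\mathcal P_0=\{\mathbb P:\ \pi\in\Pi,\ \mathcal U^*\ge u_0\}.$$
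This keeps the optimum away from the trivial classifiers, at which several metrics in Table 1 are singular. For $\mathcal P\subset\mathcal P_0$, the minimax risk with $n$ independent observations is
$$\mathfrak R_n(\mathcal P)=\inf_{\hat f}\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal E(\hat f).$$

Replacing $\mathcal G$ by $\max\{\mathcal G,u_1\}$ changes $\mathcal E$ on $\mathcal P_0$ by at most a constant factor. Indeed, the two versions agree unless $\mathcal U(f)<u_1$, and then both lie between $u_0-u_1$ and $2\sup|\mathcal G|$. We make this replacement, and extend the result from the neighborhood in Assumption 1 to a $K$-Lipschitz function on $\mathbb R^3$. Constants $c,C>0$ may depend on the metric, on the quantities in Assumption 1 and on fixed model parameters. They never depend on $n$ or $\mathbb P$.

### 2.1 Related Work

**Thresholding.** Optimality and consistency of threshold rules are studied by Koyejo et al. (2014), Narasimhan et al. (2014) and Yan et al. (2018), and for MCC by Boughorbel et al. (2017). Singh and Khim (2022) allow atoms of $\eta(X)$ by randomizing at the threshold. The threshold search in Algorithm 1 comes from this literature.

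**Rates under a margin assumption.** The assumption is due to Mammen and Tsybakov (1999). For accuracy, Audibert and Tsybakov (2007) give the nonparametric minimax rates, and Massart and Nédélec (2006) treat VC classes. Yan et al. (2018) obtain $n^{-(1+\min\{\alpha,1\})\beta/(2\beta+d)}$ for concave and linear-fractional metrics. Chzhen (2019) removes the cap on $\alpha$ for the F-measure, and Della Vecchia (2026) extends this approach to linear-fractional metrics. Singh and Khim (2022) treat general monotone metrics, again under a margin assumption.

**Bounds without a margin assumption.** Kotłowski (2014) treats convex metrics, Kotłowski and Dembczyński (2017) linear-fractional metrics, and Narasimhan et al. (2022) several multiclass families. These bounds are at best linear in the estimation error of $\eta$. We know of no earlier result that determines the minimax rate metric by metric, or that finds a standard metric with a faster rate than accuracy.

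**Geometry.** Level curves of metrics are the *isometrics* of Flach (2003). For MCC, the linear margin bound has a close antecedent in quantization. Maximizing MCC amounts to 2-means clustering of $\eta(X)$, and Levrard (2018, Proposition 4) bounds the mass near the cell boundaries of any optimal $k$-means codebook. Our general argument adapts the duality between moduli of convexity and smoothness (Lindenstrauss, 1963). Proposition 3.1 parallels inequalities of Nordlander (1960) and Figiel (1976) for normed spaces.

## 3. The Bayes Optimal Classifier and Its Margin

For $\pi\in\Pi$ and $u\ge u_0$, define the *frontier*
$$H(q)=H_{\pi,u}(q)=\max\{z:\ (\pi,q,z)\text{ is feasible and }\mathcal G(\pi,q,z)\le u\},$$
and let $J=\{q:H(q)<\Lambda(q)\}$. Over $J$, the graph of $H$ is the level curve $\mathcal G=u$.

**Definition 3.1.** The metric is *quasi-convex* if every frontier is concave. Equivalently, its sublevel sets at levels $u\ge u_0$ are convex for each $\pi\in\Pi$. It is *strictly quasi-convex* if, in addition, every frontier is strictly concave on its set $J$.

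For quasi-convex metrics, and only for them, we use the customary strengthening of the Karmic property.

**Assumption 2 (Monotonicity).** If the metric is quasi-convex, then wherever $\mathcal G>u_1$, correcting a mass $s$ of false positives, or of false negatives, raises $\mathcal G$ by at least $C_Bs$.

Assumptions 1 and 2 are in force from now on.

**Definition 3.2 (Flatness Modulus).** For $\epsilon>0$, let $\rho(\epsilon)$ be the supremum of all $r>0$ for which some frontier $H$ and some interval $[q-r,q+r]\subset\bar J$ satisfy
$$2H(q)-H(q-r)-H(q+r)\le\epsilon r. \tag{1}$$

The inequality is one-sided. A straight or convex piece of a level curve satisfies it for every $\epsilon$.

**Proposition 3.1.** *The function $\rho$ is positive and nondecreasing, and $\rho(\lambda\epsilon)\le C\lambda\rho(\epsilon)$ for $\lambda\ge1$. In particular, $c\epsilon\le\rho(\epsilon)\le\frac12$ for $\epsilon\le1$. Moreover, $\rho(0+)=0$ if and only if the metric is strictly quasi-convex.*

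**Theorem 3.1 (Automatic Margin).** *Let $\mathbb P\in\mathcal P_0$. A Bayes classifier exists. For each Bayes classifier $f^*$ there is a threshold $\delta^*$ such that, almost surely, $f^*=1$ where $\eta>\delta^*$ and $f^*=0$ where $\eta<\delta^*$, and*
$$\mathbb P(|\eta(X)-\delta^*|\le t)\le C\rho(t)\qquad\text{for all }t>0.$$

Thus a metric with $\rho(t)\le Ct^\alpha$ gives every distribution in $\mathcal P_0$ the margin exponent $\alpha$. Any such distribution may have atoms, but the Bayes threshold of a strictly quasi-convex metric avoids them.

## 4. Algorithmic Consequence: Threshold Search

> **Algorithm 1: Two-step classifier**
> 1. Divide the sample into two halves.
> 2. Fit a score $\hat\eta:\mathcal X\to[0,1]$ on the first half.
> 3. Among the rules $\mathbf 1\{\hat\eta>\delta\}+p\,\mathbf 1\{\hat\eta=\delta\}$ with $\delta,p\in[0,1]$, return a rule $\hat f$ maximizing $\mathcal G(\hat{\mathbf C}(f))$, where $\hat{\mathbf C}$ is the empirical version of $\mathbf C$ on the second half.

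### 4.1 Estimation of the Threshold

The search benefits from Theorem 3.1 without any knowledge of $\rho$.

**Theorem 4.1.** *Let $\mathbb P\in\mathcal P_0$ and let $\hat f$ be the output of Algorithm 1.*

*(a) For every $\epsilon>0$,*
$$\mathbb E\,\mathcal E(\hat f)\le C\Big\{\epsilon\rho(\epsilon)+\frac1\epsilon\,\mathbb E\big(|\hat\eta(X)-\eta(X)|-\epsilon\big)_+^2+\frac1{\sqrt n}\Big\}.$$

*(b) If $\Pr(|\hat\eta(x)-\eta(x)|\ge t)\le c_1e^{-c_2a_nt^2}$ for all $t>0$ and almost every $x$, then*
$$\mathbb E\,\mathcal E(\hat f)\le C\big\{a_n^{-1/2}\rho(a_n^{-1/2})+n^{-1/2}\big\}.$$

### 4.2 Estimation of the Conditional Probability

Part (a) calls for a score whose errors *beyond* a tolerance are small. We select one by pairwise tests, in the manner of Baraud et al. (2017), using a statistic that ignores small differences.

> **Algorithm 2: Score selection with tolerance $\epsilon$**
> 1. Take $m$ observations and a finite set $\mathcal N$ of $[0,1]$-valued functions.
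> 2. For $g,g'\in\mathcal N$, put $\omega_{g,g'}=\operatorname{sign}(g-g')(|g-g'|-2\epsilon)_+$ and
> $$T(g,g')=\frac1m\sum_{i=1}^m\omega_{g,g'}(X_i)\Big(\frac{g(X_i)+g'(X_i)}2-Y_i\Big).$$
> 3. Return $\hat\eta\in\arg\min_g\max_{g'}T(g,g')$.

**Lemma 4.1.** *If some $g^*\in\mathcal N$ has $\|g^*-\eta\|_\infty\le\epsilon$, then*
$$\mathbb E\big(|\hat\eta(X)-\eta(X)|-3\epsilon\big)_+^2\le\frac{32\log|\mathcal N|}m.$$

## 5. Statistical Consequence: Minimax Rates

For a complexity function $D$, define
$$\Phi_n(D)=\inf_{0<\epsilon\le1}\Big\{\epsilon\rho(\epsilon)+\frac{D(\epsilon)}{n\epsilon}\Big\}+\frac1{\sqrt n}.$$

Let $k$ be the largest integer strictly below $\beta$. The Hölder class $\Sigma(\beta,L)$ consists of the functions $\mathbb R^d\to[0,1]$ whose derivatives up to order $k$ are bounded by $L$ and whose $k$th derivatives are $(\beta-k)$-Hölder with constant $L$. Let $\mathcal P_\beta$ contain all $\mathbb P\in\mathcal P_0$ with $X\in[0,1]^d$ and a version of $\eta$ in $\Sigma(\beta,L)$.

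**Theorem 5.1 (The Minimax Rate of Each Metric).** *For every metric satisfying Assumptions 1 and 2, all $\beta>0$, $d\ge1$ and $L\ge L_0(\beta,d)$, and all large $n$,*
$$c\,\Phi_n(\epsilon^{-d/\beta})\le\mathfrak R_n(\mathcal P_\beta)\le C\,\Phi_n(\epsilon^{-d/\beta}).$$
*Algorithms 1 and 2 attain the upper bound. More generally, they attain $C\Phi_n(D)$ whenever $\eta$ lies in a known class with sup-norm $\epsilon$-nets of size at most $e^{D(\epsilon)}$.*

**Corollary 5.1.** *In the setting of Theorem 5.1:*

*(a) If the metric is strictly quasi-convex, then $\mathfrak R_n=o(n^{-\beta/(2\beta+d)})$. Otherwise $\mathfrak R_n\asymp n^{-\beta/(2\beta+d)}$.*

*(b) If $\rho(\epsilon)\asymp\epsilon^\alpha$ on $(0,1]$, then $\mathfrak R_n\asymp n^{-(1+\alpha)\beta/((2+\alpha)\beta+d)}+n^{-1/2}$.*

*(c) Every metric has $\mathfrak R_n\ge c\,(n^{-2\beta/(3\beta+d)}+n^{-1/2})$.*

The improvement over accuracy persists in models where $\eta$ cannot be estimated.

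**Theorem 5.2 (VC Classes).** *Let the metric be quasi-convex. Let $\mathcal F$ be a countable class of $\{0,1\}$-valued classifiers with VC dimension $V$, where $3\le V\le n$. Let $\mathcal P_{\mathcal F}$ contain all $\mathbb P\in\mathcal P_0$ that have a Bayes classifier in $\mathcal F$. Then, with constants independent of $\mathcal F$,*
$$c\,\Phi_n(V)\le\mathfrak R_n(\mathcal P_{\mathcal F})\le C\,\Phi_n(V\log n).$$
*Maximizing the empirical metric over $\mathcal F$ attains the upper bound.*

Up to the logarithm, the rate for MCC is $(V/n)^{2/3}+n^{-1/2}$, compared with $\sqrt{V/n}$ for accuracy. Countability serves only to ensure measurability.

### 5.1 Key Lemmas

The usual lower-bound constructions hide small perturbations of $\eta$ at the Bayes threshold. Here that threshold may move away from the perturbations, and the excess utility is not a sum over them. The following lemmas avoid locating the Bayes classifier by comparing all classifiers with one frontier.

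The *gain curve* of a distribution is $\Gamma(q)=\max\{z(f):q(f)=q\}$. By the Neyman–Pearson lemma, it is the integral of the decreasing quantile function of $\eta(X)$. Conversely, a concave polygon $\Gamma\le\Lambda$ from $(0,0)$ to $(1,\pi)$ has slopes in $[0,1]$. It is the gain curve of a distribution with one cell per edge, where the mass of the cell is the width of the edge and $\eta$ equals its slope.

**Lemma 5.1 (Three Cells).** *There is $\tau\in(0,\frac12]$ with the following property. For each $\epsilon\in(0,1]$ there are a frontier $H_{\pi,u}$, a number $r\in[c\rho(\epsilon),\rho(\epsilon)]$, and a concave polygon $\Gamma\le H$ from $(0,0)$ to $(1,\pi)$ with breakpoints $q\pm r\in[c,1-c]$. Its middle slope lies in $[\tau,1-\tau]$, and $\Gamma(q)\ge H(q)-\epsilon r/2$.*

**Lemma 5.2 (Hidden Signs).** *There is $c_0\in(0,1)$ for which the following holds. Let $H=H_{\pi,u}$ be a frontier. Let $\bar{\mathbb P}$ have prior $\pi$ and conditional probability $\bar\eta$, equal to a constant $\delta\in[\tau,1-\tau]$ on a set $B$. Suppose that, for some $\kappa\ge0$:*

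- *every classifier satisfies $\mathbb E[\bar\eta f]\le H(q(f))+\kappa$;*
- *some classifier $f_0$, equal to $\frac12$ on $B$, satisfies $\mathbb E[\bar\eta f_0]\ge H(q(f_0))-\kappa$.*

*Let $\xi_1,\dots,\xi_M$ have disjoint supports in $B$. Suppose that $|\xi_j|\le\epsilon\le\tau/2$, that each $\xi_j(X)$ is symmetric, and that $\mathbb E|\xi_j|=A/M>0$. If $\kappa\le c_0A$ and $1+n\epsilon A\le c_0M$, then the distributions with the same feature law and*
$$\eta_\sigma=\bar\eta+\sum_j\sigma_j\xi_j,\qquad\sigma\in\{\pm1\}^M,$$
*have prior $\pi$ and $\mathcal U^*>u$. Their minimax risk is at least $C_BA/4$.*

**Lemma 5.3 (Parametric Term).** *Let the metric be quasi-convex. For each $n$ there are two three-cell distributions in $\mathcal P_0$, with $\mathcal U^*>u_0$ and with cell masses independent of $n$, whose minimax risk is at least $c/\sqrt n$.*

## 6. Explicit Rates for Specific Metrics and Models

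### 6.1 Standard Metrics

**Proposition 6.1.** *Let $\Pi\subset(0,1)$ be a compact interval, and let $u_0<1$ exceed $\max_{\pi\in\Pi,\,q}\mathcal G(\pi,q,\pi q)$. Each metric in Table 1 satisfies Assumptions 1 and 2 and has the listed modulus.*

For MCC, any $u_0\in(0,1)$ is allowed. Reaching excess utility $\gamma$ over $\mathcal P_\beta$ takes on the order of $\gamma^{-3/2-d/(2\beta)}+\gamma^{-2}$ observations, against $\gamma^{-2-d/\beta}$ for accuracy. The family $\mathcal G_p$ realizes every $\alpha\in(0,1]$ in Corollary 5.1(b).

### 6.2 Regular Designs

The *strong density assumption* of Audibert and Tsybakov (2007) requires the density of $X$ to lie between fixed positive constants on its support. It also requires the support to occupy a fixed fraction of every ball centered in it, up to a fixed radius. Let $\mathcal P_\beta^{\rm sd}\subset\mathcal P_\beta$ be the resulting class, and put $e_n=n^{-\beta/(2\beta+d)}$.

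**Theorem 6.1.** *Algorithm 1 with a local polynomial score gives*
$$\mathfrak R_n(\mathcal P^{\rm sd}_\beta)\le C\big(e_n\rho(e_n)+n^{-1/2}\big).$$
*Suppose that $L\ge L_0(\beta,d)$ and that the constants of the density assumption are sufficiently permissive, depending on the metric and $d$. Then, for large $n$, every metric has $\mathfrak R_n\ge c(e_n^2+n^{-1/2})$, and every metric that is not strictly quasi-convex has $\mathfrak R_n\ge ce_n$.*

The minimax rate for MCC is therefore $n^{-2\beta/(2\beta+d)}+n^{-1/2}$. It is the square of the rate for accuracy when $\beta\le d/2$, and it is $n^{-1/2}$ when $\beta\ge d/2$.

### 6.3 Surrogate Losses

Let $S=\mathbb E(\hat\eta(X)-\eta(X))^2$. This is the excess squared loss, and by Pinsker's inequality it is at most half the excess logistic loss.

**Corollary 6.1.** *Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le C\inf_{\epsilon>0}\{\epsilon\rho(\epsilon)+S/\epsilon\}+Cn^{-1/2}.$$
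*Conversely, for each small $\epsilon$ there are $\mathbb P\in\mathcal P_0$ and a score with $S\le2\epsilon^2\rho(\epsilon)$ such that every classifier that is a function of the score has $\mathcal E\ge c\,\epsilon\rho(\epsilon)$.*

The sharp dependence is thus $S^{2/3}$ for MCC, and $S^{1/2}$ for every metric that is not strictly quasi-convex.

## 7. Conclusion

In the absence of a margin assumption, the flatness of the level curves determines the statistical difficulty of a Karmic metric. Accuracy and MCC lie at the two ends of the possible range. Our constants are not uniform as the prior tends to zero or the Bayes utility tends to chance. Theorem 5.2 leaves a logarithmic gap, and Theorem 6.1 has matching bounds only at the two ends of the range. These refinements, and the corresponding classification of multiclass metrics, remain open.

## Appendix A. Proofs for Section 3

Fix a frontier $H=H_{\pi,u}$. Assumptions 1(a) and 1(c) give three facts: $H(q)>\pi q$ on $(0,1)$; $J\subset[c,1-c]$, uniformly in $(\pi,u)$; and $\pi\in J$ when $u=u_0$.

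By Assumption 1(b), $\mathcal G<u$ at feasible points strictly below the graph of $H$. By definition, $\mathcal G>u$ at feasible points above it. Since $\mathcal G$ is continuous, $H$ is continuous and $\mathcal G=u$ on its graph over $\bar J$. Hence all feasible points satisfy
$$C_B\,(z-H(q))_+\le(\mathcal G(\pi,q,z)-u)_+\le K\,(z-H(q))_+. \tag{2}$$

**Lemma A.1.** *Let the metric be quasi-convex and put $\tau=C_B/(C_B+2K)$. Let $I=\bar J$, or $I=\{\pi\}$ if $J$ is empty.*

*(a) The set $I$ is an interval. The frontier has slope 1 to its left and slope 0 to its right. Chords over $I$ have slopes in $[\tau,1-\tau]$.*

*(b) A feasible point with $\mathcal G(\pi,q,z)=u$ has $q\in I$ and $z=H(q)$. At this point $H$ has a supergradient in $[\tau,1-\tau]$.*

*Proof.* The function $H\le\Lambda$ is concave and agrees with $\Lambda$ near 0 and 1. Hence $\{H=\Lambda\}=[0,q_-]\cup[q_+,1]$ and $I=[q_-,q_+]\ni\pi$.

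Take $q<q'$ in $I$, and put $a=H(q')-H(q)\ge0$ and $b=q'-q-a\ge0$. Correcting a mass $a$ of false negatives at $(q,H(q))$ leads to the same point as correcting a mass $b$ of false positives at $(q',H(q'))$. If $u'$ is the utility of that point, then
$$C_B\max\{a,b\}\le u'-u\le2K\min\{a,b\}.$$
Thus $a/(a+b)\in[\tau,1-\tau]$, proving (a).

In (b), we already know that $z=H(q)$. If $q\notin I$, correcting errors moves the point along $\Lambda$ to the nearer endpoint of $I$ and raises $\mathcal G$ above $u$. This is impossible on the graph of $H$. The supergradient exists by (a). ∎

**Lemma A.2.** *If a frontier $H$ is not concave, there are $[q_0-r_0,q_0+r_0]\subset J$ and a concave polygon $\Gamma\le H$ from $(0,0)$ to $(1,\pi)$ with breakpoints $q_0\pm r_0$, with middle slope in $(0,1)$, and with $\Gamma(q_0)=H(q_0)$. In particular, $\rho\ge r_0$ everywhere.*

*Proof.* Let $F(q)=H(q)-\pi q$. It is positive on $(0,1)$ and at most $\min\{(1-\pi)q,\pi(1-q)\}$, with equality near both endpoints. For $q\in(0,1)$, define
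$$\tilde F(q)=\min_{0<p<1}V_p(q),\qquad V_p(q)=F(p)\max\Big\{\frac qp,\frac{1-q}{1-p}\Big\}.$$
The minimum exists because $p\mapsto V_p(q)$ is continuous and is constant near each endpoint. Taking $p=q$ shows that $\tilde F\le F$. The ratio $\tilde F(q)/q$ is nonincreasing and $\tilde F(q)/(1-q)$ is nondecreasing, because this holds for each $V_p$. In particular, $\tilde F$ is continuous.

We have $\tilde F=F$ near 0. Indeed, $V_p(q)\ge(1-\pi)q$ for $p$ in the initial interval on which $F(p)=(1-\pi)p$, and $V_p(q)\ge c(1-q)$ for all other $p$. Likewise $\tilde F=F$ near 1.

We claim that $\tilde F$ is not concave. Otherwise $\tilde F(q)<F(q)$ for some $q$, and a minimizer $p$ differs from $q$. Suppose that $p<q$; the other case is symmetric. Then $\tilde F(q)/q=F(p)/p\ge\tilde F(p)/p$. Concavity forces $\tilde F$ to be linear on $(0,q]$, so $\tilde F(q)=(1-\pi)q\ge F(q)$, a contradiction.

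So $\tilde F$ dips below one of its chords. Lowering that chord gives $0<q_1<q_0<q_2<1$ and an affine function $\ell\le\tilde F$ on $[q_1,q_2]$, with equality at $q_0$ and strict inequality at $q_1$ and $q_2$. From
$$\ell(q_2)/q_2<\tilde F(q_2)/q_2\le\ell(q_0)/q_0$$
we get $\ell(0)>0$. Symmetrically, $\ell(1)>0$.

Consequently no affine function vanishing at 0 or at 1 can touch $\tilde F$ from above at $q_0$, since it would have to equal $\ell$. This excludes a minimizer $p\ne q_0$, so $\ell(q_0)=F(q_0)$. Applied to $(1-\pi)q$ and $\pi(1-q)$, it also shows that $q_0\in J$.

Choose $r_0$ with $[q_0-r_0,q_0+r_0]\subset J\cap[q_1,q_2]$. Join the graph of $\ell$ over this interval to $(0,0)$ and $(1,0)$ by segments. The resulting polygon lies below $\tilde F$, by the monotonicity of the two ratios. Its slopes strictly decrease, because $\ell(0),\ell(1)>0$. Adding $\pi q$ gives $\Gamma$, whose slopes lie in $[0,1]$. Finally, the left side of (1) at $(q_0,r_0)$ is at most zero. ∎

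**Proof of Proposition 3.1.** Monotonicity and $\rho\le\frac12$ are immediate. If the metric is not quasi-convex, all the claims follow from $\rho\ge r_0$.

Let the metric be quasi-convex. Then $\rho(1)>0$, because $J\ne\emptyset$ at level $u_0$ and all slopes lie in $[0,1]$. In terms of the positive measure $\nu=-H''$, the left side of (1) is $\int(r-|x-q|)_+\,\nu(dx)$. If this is at most $\lambda\epsilon r$, then $\nu([q-r/2,q+r/2])\le2\lambda\epsilon$.

Cut the latter interval into $N=\lceil2\lambda\rceil\le3\lambda$ equal parts. The interior of one part has $\nu$-mass at most $\epsilon$, so that part satisfies (1) with half-length $r/(2N)$. Thus $\rho(\lambda\epsilon)\le6\lambda\rho(\epsilon)$, and $\rho(\epsilon)\ge\epsilon\rho(1)/6$ for $\epsilon\le1$.

If some frontier is affine on a subinterval of $J$, then $\rho(0+)>0$. Conversely, suppose that $\rho(0+)>0$. Take instances of (1) with $\epsilon\to0$ and $r$ bounded away from zero. Along a subsequence, $\pi$, $u$ and the three points of the graph converge. The limits are distinct collinear feasible points with a common value $\mathcal G=u\ge u_0$. By Lemma A.1(b), they lie on a frontier over its interval $I$, so that frontier is not strictly concave on $J$. ∎

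For $\mathbb P\in\mathcal P_0$, take $H=H_{\pi,\mathcal U^*}$ and define
$$\varphi(\delta)=\mathbb E(\eta-\delta)_+=\max_f\{z(f)-\delta q(f)\},\qquad\Psi(\delta)=\max_q\{H(q)-\delta q\}.$$
Every classifier has $z(f)\le H(q(f))$, so $\varphi\le\Psi$.

**Lemma A.3.** *If the metric is quasi-convex, then for $\delta\in[\tau,1-\tau]$ and $t>0$,*
$$\mathbb P(|\eta-\delta|\le t)\le C\rho(t)+\frac2t\big(\Psi(\delta)-\varphi(\delta)\big).$$

*Proof.* For $t\ge\tau/2$, use $\rho(\tau/2)>0$. Otherwise put $s=2t<\tau$. Let $q_1\le q_2$ attain $\Psi(\delta+s)$ and $\Psi(\delta-s)$, respectively. Both lie in $I$, because $\delta\pm s\in(0,1)$. Write them as $q\mp r$. Their optimality gives
$$H(q)-H(q_1)\le(\delta+s)r,\qquad H(q)-H(q_2)\le-(\delta-s)r.$$
Adding these inequalities shows that $r\le\rho(2s)$. Since $\Psi(\delta)\ge H(q_i)-\delta q_i$ for $i=1,2$,
$$\Psi(\delta+s)+\Psi(\delta-s)-2\Psi(\delta)\le s(q_2-q_1)\le4t\rho(4t).$$
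On the other hand,
$$\varphi(\delta+s)+\varphi(\delta-s)-2\varphi(\delta)=\mathbb E(s-|\eta-\delta|)_+\ge t\,\mathbb P(|\eta-\delta|\le t).$$
Combine the last two displays using $\varphi\le\Psi$, and apply Proposition 3.1. ∎

**Proof of Theorem 3.1.** The gain curve is continuous and $\mathcal G$ is nondecreasing in $z$, so $\mathcal U^*=\max_q\mathcal G(\pi,q,\Gamma(q))$ is attained. By Assumption 1(b), any Bayes classifier has $z(f^*)=\Gamma(q(f^*))$. By the Neyman–Pearson lemma, it thresholds $\eta$. If the metric is not quasi-convex, the margin bound follows from $\rho\ge r_0$.

Otherwise let $\delta^*$ be the supergradient at $q(f^*)$ from Lemma A.1(b). Then
$$\Psi(\delta^*)=z(f^*)-\delta^*q(f^*)\le\varphi(\delta^*)\le\Psi(\delta^*).$$
Equality throughout shows that $f^*$ thresholds $\eta$ at $\delta^*$. Lemma A.3 now gives the bound. ∎

## Appendix B. Upper Bounds

**Proof of Theorem 4.1.** Condition on $\hat\eta$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the expected uniform error of an empirical distribution function by $Cn^{-1/2}$. Apply it to $\hat\eta(X)$, and to the variable that equals $\hat\eta(X)$ when $Y=1$ and $-1$ otherwise. Each rule in Algorithm 1 is a mixture of $\mathbf 1\{\hat\eta>\delta\}$ and $\mathbf 1\{\hat\eta\ge\delta\}$, so over these rules
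$$\mathbb E\sup_f\|\hat{\mathbf C}(f)-\mathbf C(f)\|_1\le Cn^{-1/2}. \tag{3}$$
Hence $\mathbb E\,\mathcal E(\hat f)\le\mathcal E(f)+Cn^{-1/2}$ for each such rule $f$.

Choose $f$ with $q(f)=q(f^*)$. Put $\Delta=z(f^*)-z(f)$, $e=|\hat\eta-\eta|$ and $g=|\eta-\delta^*|$. Since the two classifiers have the same $q$, we have $\mathcal E(f)\le K\Delta$ and $\Delta=\mathbb E[g|f-f^*|]$. The Neyman–Pearson lemma gives $\mathbb E[\hat\eta(f-f^*)]\ge0$, so $\Delta\le\mathbb E[e|f-f^*|]$. Therefore
$$\Delta=2\Delta-\Delta\le\mathbb E(2e-g)_+.$$

For (a), apply Theorem 3.1 and Proposition 3.1 to
$$(2e-g)_+\le4\epsilon\mathbf 1\{g\le4\epsilon\}+2(e-2\epsilon)_+\le4\epsilon\mathbf 1\{g\le4\epsilon\}+\frac{(e-\epsilon)_+^2}{2\epsilon}.$$
For (b), averaging over the score as well gives
$$\mathbb E(2e-g)_+=\int_0^\infty\Pr(g\le t<2e)\,dt\le C\int_0^\infty\rho(t)\exp(-c_2a_nt^2/4)\,dt.$$
Conclude using $\rho(t)\le C(1+t\sqrt{a_n})\rho(a_n^{-1/2})$. ∎

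**Proof of Lemma 4.1.** Fix $g$, and write $\omega=\omega_{g,g^*}$ and $v_g=\mathbb E\omega^2$. A summand $Z$ of $T(g,g^*)$ satisfies $|Z|\le|\omega|\le1$ and
$$\mathbb EZ\ge\mathbb E\big[|\omega|\big(\tfrac12|g-g^*|-\epsilon\big)\big]=v_g/2.$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-Z/4}\le e^{-v_g/16}$. Thus $W=\max_g\{v_g/4-T(g,g^*)\}$ satisfies $\mathbb Ee^{mW/4}\le|\mathcal N|$, and so $\mathbb EW\le4\log|\mathcal N|/m$.

By the choice of $\hat\eta$ and the antisymmetry of $T$,
$$T(\hat\eta,g^*)\le\max_gT(g^*,g)=\max_g\{-T(g,g^*)\}\le W.$$
Hence $v_{\hat\eta}\le8W$. Finally, $(|\hat\eta-\eta|-3\epsilon)_+\le|\omega_{\hat\eta,g^*}|$. ∎

**Upper bound in Theorem 5.1.** Run Algorithm 2 on a sup-norm $\epsilon$-net. Apply Theorem 4.1(a) at scale $3\epsilon$, use Lemma 4.1, and optimize over $\epsilon$. On $[0,1]^d$, the class $\Sigma(\beta,L)$ has such nets with $\log|\mathcal N|\le C\epsilon^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959). ∎

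**Upper bound in Theorem 5.2.** Write $f_\delta=\mathbf 1\{\eta>\delta\}$. We first show that each $f\in\mathcal F$ has a threshold $\delta$ such that
$$\mathbb P(f\ne f_\delta)\le C\big(\rho(\epsilon)+\mathcal E(f)/\epsilon\big)\quad\text{for all }\epsilon>0. \tag{4}$$

Starting from $\mathbf C(f)$, correct errors until the utility equals $\mathcal U^*$. This is possible because Assumption 2 gives $\mathcal G(\pi,\pi,\pi)\ge\mathcal U^*$. The corrected mass $s$ is at most $C\mathcal E(f)$. Indeed, Assumption 2 applies if $\mathcal U(f)>u_1$, and otherwise $\mathcal E(f)\ge u_0-u_1$ while $s\le1$.

Let $\delta$ be the supergradient from Lemma A.1(b) at the point reached. Then $\Psi(\delta)\le z(f)-\delta q(f)+s$, which can be written as
$$\big(\Psi(\delta)-\varphi(\delta)\big)+\mathbb E\big[|\eta-\delta|\,|f-f_\delta|\big]\le s.$$
Both terms are nonnegative. Splitting at $|\eta-\delta|=\epsilon$ and using Lemma A.3 proves (4).

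We next use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathsf S$, put $w=\log(4n\,\mathsf S(2n))/n$. The inequality implies that, with probability at least $1-2/n$, every event $A$ in the class satisfies
$$|\mathbb P_n(A)-\mathbb P(A)|\le2\sqrt{w\,\mathbb P(A)}+4w.$$
Apply it to the events $\{f>f_\delta\}$ and $\{f<f_\delta\}$, for all $f\in\mathcal F$ and all $\delta$, and to their intersections with $\{Y=1\}$. Sauer's lemma gives $\mathsf S(2n)\le4(2n+1)^{V+1}$, so $w\le CV\log n/n$.

Let $Z$ be the supremum of $\|\hat{\mathbf C}-\mathbf C\|_1$ over the rules $f_\delta$ and a fixed Bayes classifier in $\mathcal F$. As in (3), $\mathbb EZ\le Cn^{-1/2}$. On the event above, (4) shows that the empirical maximizer satisfies
$$\mathcal E(\hat f)\le2KZ+C\sqrt{(w/\epsilon)\big(\epsilon\rho(\epsilon)+\mathcal E(\hat f)\big)}+Cw.$$
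For $\epsilon\le1$, the arithmetic–geometric mean inequality gives $\mathcal E(\hat f)\le4KZ+\epsilon\rho(\epsilon)+Cw/\epsilon$. The complementary event contributes at most $C/n$ to the expectation. ∎

## Appendix C. Lower Bounds

**Proof of Lemma 5.1.** If the metric is not quasi-convex, use the polygon of Lemma A.2 for every $\epsilon$, and choose $\tau$ to accommodate its middle slope. Here $2r_0\rho(\epsilon)\le r_0\le\rho(\epsilon)$.

Otherwise choose an instance of (1) with $r\ge\rho(\epsilon)/2$, and let $\Gamma$ interpolate $H$ at $0$, $q-r$, $q+r$ and $1$. It is concave and lies below $H$. Its middle slope is controlled by Lemma A.1(a), and (1) is the required bound on $\Gamma(q)$. ∎

**Proof of Lemma 5.2.** Write $\xi_\sigma=\sum_j\sigma_j\xi_j$. By symmetry, $\mathbb E\xi_\sigma=\mathbb E\operatorname{sign}\xi_\sigma=0$. Hence the prior is unchanged, and the classifier $f_0+\frac12\operatorname{sign}\xi_\sigma$ has the same $q$ as $f_0$. Under $\eta_\sigma$, its true positive mass is $\mathbb E[\bar\eta f_0]+A/2$. By (2), if $c_0<\frac12$,
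$$\mathcal U^*_\sigma\ge u+C_B(A/2-\kappa)>u.$$
Also by (2), every classifier satisfies
$$\mathcal U_\sigma(f)\le u+K\big(\kappa+|W(\sigma,f)|\big),\qquad W(\sigma,f)=\sum_j\sigma_j\mathbb E[\xi_jf].$$

We bound $W$ by a change of measure, as in Russo and Zou (2016). Let $\sigma$ be uniform. For fixed $f$ we have $|\mathbb E[\xi_jf]|\le A/M$, so
$$\mathbb E_\sigma e^{\lambda|W(\sigma,f)|}\le2e^{\lambda^2A^2/(2M)}.$$
Compare the joint law of $\sigma$ and the sample with the law under which the sample comes from $\bar{\mathbb P}$, independently of $\sigma$. Bounding Bernoulli Kullback–Leibler divergences by $\chi^2$-divergences, the divergence between these laws is at most
$$\frac{n\sum_j\mathbb E\xi_j^2}{\delta(1-\delta)}\le\frac{2n\epsilon A}\tau.$$
Apply the variational inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ with $Z=\lambda|W(\sigma,\hat f)|$, and optimize over $\lambda>0$. For every learner this gives
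$$\mathbb E|W(\sigma,\hat f)|\le A\sqrt{\frac{2(\log2+2n\epsilon A/\tau)}M}\le2A\sqrt{c_0/\tau}.$$
The average excess utility is therefore at least
$$A\big\{C_B(\tfrac12-c_0)-Kc_0-2K\sqrt{c_0/\tau}\big\},$$
which is at least $C_BA/4$ for small $c_0$. ∎

**Proof of Lemma 5.3.** Take a frontier at level $u_0$ and two points $q_1<q_2$ of $J$. The polygon interpolating $H$ at $0,q_1,q_2,1$ defines three cells. Its slopes $\bar\eta$ lie in $(0,1)$, because $H(q_i)<\Lambda(q_i)$.

Let $\xi$ equal $1/q_1$, $-2/(q_2-q_1)$ and $1/(1-q_2)$ on the three cells. Put $\eta_\pm=\bar\eta\pm s\xi$ with $s=\theta/\sqrt n$, where $\theta$ is a small constant. Both distributions have prior $\pi$.

Under $\eta_+$, predicting 1 on the first cell gives $z=H(q_1)+s$. Under $\eta_-$, predicting 1 on the first two cells gives $z=H(q_2)+s$. So $\mathcal U_\pm^*\ge u_0+C_Bs$ by (2).

For any $f$, however, $\frac12(z_+(f)+z_-(f))=\mathbb E[\bar\eta f]\le H(q(f))$. One of its two utilities is thus at most $u_0$, and $\mathcal E_+(f)+\mathcal E_-(f)\ge C_Bs$.

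The two sample laws have Kullback–Leibler divergence at most $C\theta^2$. For small $\theta$, their total variation distance is at most $\frac12$. Integrating the last inequality against the minimum of the two laws shows that the two risks sum to at least $C_Bs/2$. ∎

**Lower bounds in Theorems 5.1 and 5.2.** Let $D(\epsilon)=\epsilon^{-d/\beta}$ or $D\equiv V$, respectively. Let $\epsilon_n$ be the largest of $1,\frac12,\frac14,\dots$ that satisfies $n\epsilon^2\rho(\epsilon)\le D(\epsilon)$. Then
$$\Phi_n(D)\le C\epsilon_n\rho(\epsilon_n)+n^{-1/2}. \tag{5}$$
If $\epsilon_n<1$, this follows by evaluating the infimum at $2\epsilon_n$, where the defining inequality fails. In the Hölder case $\epsilon_n\to0$. In the VC case with $\epsilon_n=1$, it follows from $V\le n$.

*The first term.* Put $\epsilon=\theta\epsilon_n$ for a small constant $\theta\le\tau/2$. Take the three cells of Lemma 5.1 at scale $c_0\epsilon$. Represent each outer cell by one point, and the middle cell by $2M$ points $x_j,x_j'$ of mass $r/M$ each. Let $\xi_j$ equal $\epsilon$ at $x_j$, $-\epsilon$ at $x_j'$, and zero at the other points. Let $f_0$ equal $1,\frac12,0$ on the three cells.

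In Lemma 5.2 we can take $A=2r\epsilon$ and $\kappa=c_0\epsilon r/2\le c_0A$. Moreover,
$$n\epsilon A\le2\theta^2n\epsilon_n^2\rho(\epsilon_n)\le2\theta^2D(\epsilon_n).$$
Suppose that $M\ge\max\{2/c_0,\ c'D(\epsilon_n)\}$, with $c'$ independent of $\theta$. For small $\theta$, Lemma 5.2 and Proposition 3.1 then give risk at least $C_Br\epsilon/2\ge c\,\epsilon_n\rho(\epsilon_n)$. It remains to place these distributions in each model.

*Hölder classes.* Fix three balls whose doubles are disjoint and lie in $[0,1]^d$, one for each cell. Let $\chi_i$ be a smooth $[0,1]$-valued function that equals 1 on the $i$th ball and vanishes outside its double. Extend the three cell values $\bar\eta_i$ to $\bar\eta=\sum_i\bar\eta_i\chi_i$.

Put $b=\epsilon^{1/\beta}$, and take the points $x_j,x_j'$ to be centers of disjoint balls of radius $b$ inside the middle ball. We can take $M\asymp b^{-d}=D(\epsilon)\ge D(\epsilon_n)$, which tends to infinity. Let $\psi$ be a smooth $[0,1]$-valued bump supported in the unit ball, with $\psi(0)=1$, and set
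$$\xi_j(x)=\epsilon\big[\psi((x-x_j)/b)-\psi((x-x_j')/b)\big]. \tag{6}$$
The supports are disjoint and $\epsilon=b^\beta$, so every $\eta_\sigma$ lies in $\Sigma(\beta,L_0)$ for some $L_0(\beta,d)$.

For a quasi-convex metric, the same cutoffs embed the two distributions of Lemma 5.3, which gives the term $n^{-1/2}$. For any other metric, $\rho\ge r_0$ implies $\epsilon_n\rho(\epsilon_n)\ge cn^{-\beta/(2\beta+d)}\ge cn^{-1/2}$. With (5), this proves Theorem 5.1.

*VC classes.* Place all the points in a set shattered by $\mathcal F$, with $M=\lfloor(V-2)/2\rfloor$. The condition on $M$ holds unless $V$ is bounded by a constant. In that case $\Phi_n(V)\le Cn^{-1/2}$. In both cases, Lemma 5.3 on three shattered points supplies the term $n^{-1/2}$.

All these distributions have $\mathcal U^*>u_0$. On a finite set, every classifier is a mixture of deterministic ones. The sublevel sets at levels $u\ge u_0$ are convex, so some deterministic classifier attains $\mathcal U^*$. By shattering, it agrees with a member of $\mathcal F$ on the support. This proves Theorem 5.2. ∎

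**Proof of Corollary 5.1.** Balancing the two terms of the infimum gives (b). With Proposition 3.1, the cases $\alpha=0$ and $\alpha=1$ give the second claim of (a) and part (c). If $\rho(0+)=0$, choose $\epsilon=\lambda e_n$. This yields $\limsup_n\Phi_n/e_n\le\lambda^{-1-d/\beta}$ for every $\lambda>0$, proving the first claim of (a). ∎

## Appendix D. Proofs for Section 6

**Proof of Proposition 6.1.** Take $u_1=u_0/2$. Give MCC, Fowlkes–Mallows and the H-mean the value zero where their formulas are undefined. All the metrics are then continuous.

For priors in a compact subinterval of $(0,1)$, each metric other than the Q-mean is smooth near the compact set $\{\mathcal G\ge u_1\}$, with $\partial_z\mathcal G>0$ there. The Q-mean is Lipschitz and has $\partial_z\mathcal G\ge1/\sqrt2$ away from perfect prediction. Thus Assumption 1 holds.

If the level curve through a point has slope $\delta$, the derivatives for correcting false positives and false negatives are $\delta\,\partial_z\mathcal G$ and $(1-\delta)\,\partial_z\mathcal G$. For Assumption 2 it therefore suffices to bound the slopes away from 0 and 1.

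Accuracy, AM and $F_b$ have straight level curves, with slopes $\frac12$, $\pi$ and $u/(1+b^2)$. The G-, H- and Q-means have strictly convex level curves, so Assumption 2 is vacuous for them. In all six cases $\rho\asymp1$.

The remaining frontiers have the form $\min\{h,\Lambda\}$ with $h$ concave. For MCC,
$$h(q)=\pi q+u\sqrt{\pi(1-\pi)q(1-q)},\qquad-h''\ge2u\sqrt{\pi(1-\pi)}.$$
At feasible points its slope is $\frac12\big(\frac zq+\frac{\pi-z}{1-q}\big)\in[\frac\pi2,\frac{1+\pi}2]$. For Fowlkes–Mallows, $h(q)=u\sqrt{\pi q}$ has $-h''\ge u\sqrt\pi/4$ and slope $z/(2q)\in[u^2/2,1/2]$. In both cases the left side of (1) is at least $cr^2$, so $\rho(\epsilon)\le C\epsilon$. Proposition 3.1 gives the reverse bound.

For $\mathcal G_p$,
$$h(q)=\tfrac12(u-1+\pi+q)-|q-\pi|^p/(4p),$$
with slope in $[\frac14,\frac34]$. For $p\ge2$ we have $|x+r|^p+|x-r|^p-2|x|^p\ge2r^p$, with equality at $x=0$. Since $\pi\in J$ at level $u_0$, this gives $\rho(\epsilon)\asymp\epsilon^{1/(p-1)}$. ∎

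**Proof of Theorem 6.1.** Under the Hölder and strong density assumptions, a local polynomial estimator satisfies the hypothesis of Theorem 4.1(b) with $a_n=e_n^{-2}$, uniformly over the class (Audibert and Tsybakov, 2007, Theorem 3.2). This gives the upper bound.

For the lower bounds, spread the mass of each cell uniformly over its ball. All the masses used below are bounded away from zero, so the density assumption holds with fixed constants. Put $\epsilon=\theta e_n$ and $b=\epsilon^{1/\beta}$, where $\theta$ is a small constant.

*Metrics that are not strictly quasi-convex.* Here $\rho\ge c$. Use $M\asymp b^{-d}$ pairs of bumps (6), filling a fixed fraction of the middle ball. Then $c'r\epsilon\le A\le2r\epsilon$, with $c'\le1$ depending only on $d$ and $\psi$. Taking the cells from Lemma 5.1 at scale $c_0c'\epsilon$ ensures that $\kappa\le c_0A$. Also $M\to\infty$ and $n\epsilon A/M\le C\theta^{2+d/\beta}$. Lemma 5.2 gives the bound $ce_n$, which dominates both $e_n^2$ and $n^{-1/2}$ in order.

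*Strictly quasi-convex metrics.* Lemma 5.3 gives $cn^{-1/2}$, which suffices if $\beta\ge d/2$. Assume that $\beta<d/2$.

Fix a frontier at level $u_0$, and let $\bar q$ be the midpoint of $I$. For large $a$, the minimum of $H(q)+a(q-\bar q)^2$ over $I$ is attained at an interior point $q_0$. Thus, on $I$,
$$H(q)\ge Q(q):=H(q_0)+\delta(q-q_0)-a(q-q_0)^2,$$
where concavity forces $\delta=H'(q_0)\in[\tau,1-\tau]$. Since $H$ has slope 1 near 0 and slope 0 near 1,
$$H(q_0)/q_0>\delta>(\pi-H(q_0))/(1-q_0).$$
Fix a small $m>0$ with $2^{d+1}am\le\tau$. Join the graph of $Q$ over $[q_0-m,q_0+m]$ to $(0,0)$ and $(1,\pi)$ by segments. For small $m$, the last display shows that the resulting curve $\Gamma_0$ is concave. It lies below $H$.

Use four fixed balls with disjoint doubles, and give them masses $q_0-m$, $m$, $m$ and $1-q_0-m$. On the first and last, let $\eta_0$ equal the outer slopes of $\Gamma_0$. On the second and third, let $\eta_0=\delta+2am|y|^d$ and $\eta_0=\delta-2am|y|^d$, where $y$ is the position rescaled to the unit ball. Since $|y|^d$ is uniform on $[0,1]$, the gain curve of $\eta_0$ is $\Gamma_0$.

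We now flatten the centers of the two middle balls. Let $\chi$ be smooth and $[0,1]$-valued, equal to 0 for $|y|\le1$ and to 1 for $|y|\ge2$. Put $s^d=\theta\epsilon$, and obtain $\bar\eta$ from $\eta_0$ by replacing $|y|^d$ with $|y|^d\chi(y/s)$. On the doubled balls, the derivatives of this function up to order $d$ are bounded uniformly in $s$. With cutoffs as before, $\bar\eta$ therefore has a $[0,1]$-valued extension with uniformly bounded $\beta$-Hölder norm.

By symmetry the prior is unchanged, and $\kappa:=\mathbb E|\bar\eta-\eta_0|\le Cs^{2d}$. Let $B$ be the union of the two central balls $\{|y|\le s\}$, on which $\bar\eta=\delta$. Let $f_0$ equal $\frac12$ on $B$, 1 on the rest of the first two balls, and 0 elsewhere. Then $q(f_0)=q_0$, and $\mathbb E[\bar\eta f_0]$ is the same as for the indicator of the first two balls. Hence $\mathbb E[\bar\eta f_0]\ge H(q_0)-\kappa$, while every $f$ satisfies $\mathbb E[\bar\eta f]\le H(q(f))+\kappa$.

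Place $M\asymp(s/b)^d$ pairs of bumps (6) in one of the central balls. Then $A\asymp\epsilon s^d=\theta\epsilon^2$, and
$$\kappa/A\le C\theta,\qquad M\asymp\theta\epsilon^{1-d/\beta}\to\infty,\qquad n\epsilon A/M\le C\theta^{2+d/\beta}.$$
For small $\theta$ and large $n$, Lemma 5.2 gives the lower bound $ce_n^2$. ∎

**Proof of Corollary 6.1.** The upper bound follows from Theorem 4.1(a). For the converse, take the three cells of Lemma 5.1 at a scale $\epsilon\le\tau$, and use their conditional probability $\bar\eta$ as the score. Define $\eta$ by raising $\bar\eta$ by $\epsilon$ on half of the middle cell and lowering it by $\epsilon$ on the other half. Then $S=2r\epsilon^2\le2\epsilon^2\rho(\epsilon)$.

Every function of the score has $z(f)=\mathbb E[\bar\eta f]\le H(q(f))$, and hence utility at most $u$. Predicting 1 on the first cell and the raised half gives $z=\Gamma(q)+\epsilon r\ge H(q)+\epsilon r/2$. By (2),
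$$\mathcal U^*\ge u+C_B\epsilon r/2\ge u+c\,\epsilon\rho(\epsilon).\qquad∎$$
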